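# Three-Way Arrays: Commutativity Can Asymptotically Halve the Number of Multiplications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A three-way array $X$ describes a system of bilinear forms. The number of active multiplications needed to compute these forms is $\operatorname{rank}(X)$ if the variables do not commute, and $\operatorname{length}(X)$, the multiplicative complexity, if they do. It is classical that

$$\operatorname{length}(X)\le \operatorname{rank}(X)\le 2\operatorname{length}(X).$$

We prove that the factor 2 cannot be lowered over any field. For example (see Theorem 2a), there are arrays of zeros and ones such that, over all fields at once,

$$\operatorname{length}(X)\le n^6+2n^5,\qquad \operatorname{rank}(X)\ge 2n^6-O(n^5\log n).$$

The ratio also approaches 2 for multiplication in suitable associative algebras with identity. Furthermore, transposing an array can multiply its length by $2-o(1)$, which again is best possible. The main tool is a counterpart, for random slabs, of Kruskal's generalization of the Frobenius rank inequality. Our arrays involve a random choice and are not explicit.

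## I. INTRODUCTION

We follow the terminology of Kruskal [9]. Let $X=(x_{ijk})$ be an $I$-by-$J$-by-$K$ array over a field $F$. Its *rank* is the least number of triads $a\otimes b\otimes c$ that add up to $X$. Fixing the $\nu$th index gives a *$\nu$-slab*, and $\dim_\nu(X)$ is the dimension of the span of the $\nu$-slabs.

The 3-slabs are the coefficient matrices of $K$ bilinear forms in two groups of variables. The *length* of $X$ is the least number of products of two linear forms whose span contains these $K$ forms. Here the variables commute, and each factor may involve variables of both groups. By results of Winograd [18] and Strassen [15], this is the least number of active (nonscalar) multiplications in any division-free program that computes the forms as polynomials. If $F$ is infinite, allowing divisions at unit cost does not reduce the number.

The bilinear part of one product is a sum of two products with separated variables. Hence

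$$\operatorname{length}(X)\le \operatorname{rank}(X)\le 2\operatorname{length}(X). \tag{1}$$

This inequality is what makes a lower bound on rank into a lower bound on the cost of computing; see [9, Sec. I] or [4, (14.8)]. Kruskal also remarks that length, unlike rank, can change when the three indices are permuted. Two questions follow. How much of the factor 2 in (1) is really lost? How much can transposition change the length?

We show that in both cases the answer is, asymptotically, the whole factor 2. More exactly (see Corollary 1), the largest rank $\rho_F(L)$ of an array of length at most $L$ satisfies

$$2L-O(L^{5/6}\log L)\le\rho_F(L)\le 2L-\sqrt L$$

over every field. The result on transposition is Theorem 3.

The computation which gives these results is simple. We scale the columns of a matrix and add a matrix of rank one:

$$U\operatorname{diag}(y)+xz^{T}. \tag{2}$$

The $p$-by-$q$ matrix $U$ ranges over a fixed, randomly chosen space of matrices. If the dimension of that space is small compared with $q$, and $p$ is large, commutativity lets us compute (2) with about one multiplication per entry. If the dimension is large compared with $\sqrt{pq}\,\log(pq)$, a bilinear algorithm needs about two per entry. Both requirements can be met when $q$ is much larger than $p$.

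### Relation to Earlier Work

Winograd's inner product identity [17] halves the cost of the ordinary method of matrix multiplication. This does not separate length from rank by a factor near 2, since the ordinary method is far from optimal among bilinear algorithms.

The proved separations are much smaller. Hopcroft and Kerr [7] showed that the product of an $n$-by-2 matrix and a 2-by-2 matrix has rank $\lceil 7n/2\rceil$ over the field of two elements, while its length is at most $3n+2$. The limit $7/6$ is the largest ratio we know to have been proved over a field. For $n=3$ the rank is 11 over every field [2], and Waksman's commutative algorithm [16] uses 10 multiplications. Landsberg [10, Sec. 14] gives a geometric account of the distinction.

Ja'Ja' [8] proved that the right-hand inequality in (1) is strict for $X\ne0$, and that length equals rank for a pair of forms over an algebraically closed field. He also separated the lengths of two transposed matrix products, by bounds whose ratio tends to $9/8$. Bläser and Chokaev [3] proved that an algebra attains the Alder–Strassen bound for length exactly when it attains it for rank. Grigor'ev [6] compared rank and length for a single form over a commutative ring.

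Our upper bound is an application of Winograd's identity. Letting two differently shaped computations share their multiplications is an idea familiar from Schönhage [13], and dimension counting was combined with the elimination of slabs by Shitov [14]. The new ingredients here are the family (2) and Theorem 1. The sources of the auxiliary lemmas are given where the lemmas occur.

Our lower bounds concern exact computation, and we claim nothing about border rank. They become informative only for large arrays. All constants implied by $O(\cdot)$ are absolute, and logarithms are to base 2.

## II. AN INEQUALITY FOR RANDOM SLABS: THEOREM 1

Let $G_1,\dots,G_s$ be $p$-by-$q$ matrices of zeros and ones, and put $N=pq$. The first group of variables is $u_1,\dots,u_s,x_1,\dots,x_p$, and the second is $y_1,\dots,y_q,z_1,\dots,z_q$. Put $U=\sum_h u_hG_h$. Throughout the paper, $X_G$ is the array of the $N$ bilinear forms

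$$f_{ij}=U_{ij}\,y_j+x_iz_j .$$

Its entries are zeros and ones, and its rank is at most $2N$. Since

$$f_{ij}=(U_{ij}+z_j)(x_i+y_j)-\sum_h (G_h)_{ij}\,u_hx_i-y_jz_j,$$

we have

$$\operatorname{length}(X_G)\le N+ps+q \tag{3}$$

over every field.

Introduce further variables $w_{ij}$ and form $\sum f_{ij}w_{ij}$. The coefficients of $u_h$ and $x_i$ in this trilinear form are

$$P_h=\sum_{i,j}(G_h)_{ij}\,y_jw_{ij},\qquad Q_i=\sum_j z_jw_{ij}.$$

These are the 1-slabs of $X_G$. We write $X_G^*$ for the transposed array, which describes the forms $P_h$ and $Q_i$. Thus

$$\operatorname{length}(X_G^*)\le\operatorname{rank}(X_G^*)=\operatorname{rank}(X_G)\le 2N.$$

We shall work with polar forms. The polar form of a quadratic form $P$ is $P(a+b)-P(a)-P(b)$. Given products $\ell_1\ell_1',\dots,\ell_R\ell_R'$ of linear forms in $(y,z,w)$, their polar forms are

$$\beta_r(a,b)=\ell_r(a)\ell_r'(b)+\ell_r'(a)\ell_r(b).$$

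Write $\beta=(\beta_1,\dots,\beta_R)$. For subspaces $S$ and $T$, let $\beta(S,T)\subseteq F^R$ be the span of the vectors $\beta(a,b)$ with $a\in S$ and $b\in T$. Note that $\dim\beta(S,S)$ is also the dimension of the span of the restrictions of $\beta_1,\dots,\beta_R$ to $S\times S$.

**THEOREM 1.** *Suppose $q=q_1q_2$, $\ q_1+pq_2\le d\le N$, and $s\le N$, all these numbers being positive integers. Choose the entries of $G_1,\dots,G_s$ independently and uniformly from $\{0,1\}$. With probability at least $1-2^{-N}$, the following holds over every field.*

*If $R\le 2N$ products of linear forms have $P_1,\dots,P_s$ in their span, and $S$ is any subspace of $\{y=0\}$ of dimension at most $d$, then*

$$R\ \ge\ N+\dim\beta(S,S)-\frac{560\,Nd\log N}{s}. \tag{4}$$

To see what this adds, compare Theorem 1 of [9]. The slabs $P_h$ vanish when $y=0$, and what then remains of $X_G$ has rank $N$. Kruskal's inequality therefore gives $\operatorname{rank}(X_G)\ge s+N$ when the $P_h$ are independent. Each vanishing slab contributes one unit.

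In (4), the $s$ slabs together contribute nearly $N$ units, provided $s$ is large compared with $d\log N$. This is the dimension of the whole space from which they were drawn, and it may be far larger than $s$. The price is that the cost of the remaining computation must be visible on a subspace $S$ of small dimension. Sections III and IV construct such subspaces.

*Proof of Theorem 1.* We first choose a small set of vectors on which all entries of $G_h$ can be read from $P_h$. Write the column index as $j=(j_1,j_2)$, with $j_1\le q_1$ and $j_2\le q_2$. Let $a_{j_1}$ have coordinate 1 at every $y_j$ whose first subscript is $j_1$, and 0 elsewhere. Let $b_{i,j_2}$ have coordinate 1 at every $w_{ij}$ in row $i$ whose second column subscript is $j_2$, and 0 elsewhere. There are $q_1+pq_2\le d$ of these vectors, and the polar form of $P_h$ takes the value $(G_h)_{ij}$ at $(a_{j_1},b_{i,j_2})$.

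Now suppose a field, products, and a subspace $S$ are given. Adjoin zero products until there are $2N$, and let $e_1,\dots,e_d$ span $S$. Let $\theta$ be the list of values of all the $\ell_r$ and $\ell_r'$ on the vectors $e_\lambda$, $a_{j_1}$, $b_{i,j_2}$. It has at most $D=8Nd$ entries.

Let $\Lambda(\theta)$ be the space of $p$-by-$q$ matrices $g$ for which some $\alpha\in F^{2N}$ satisfies

$$\sum_r\alpha_r\beta_r(e_\lambda,e_\mu)=0\quad\text{for all }\lambda,\mu, \tag{5}$$

$$\sum_r\alpha_r\beta_r(a_{j_1},b_{i,j_2})=g_{ij}\quad\text{for all }i,j. \tag{6}$$

Only $R$ coordinates of $\alpha$ enter these equations, and (5) imposes $\dim\beta(S,S)$ independent conditions on them. Hence

$$\dim\Lambda(\theta)\le R-\dim\beta(S,S). \tag{7}$$

Each $G_h$ lies in $\Lambda(\theta)$. Indeed, write $P_h=\sum_r\alpha_r\ell_r\ell_r'$ and take polar forms. Then (5) holds because $P_h$ vanishes on $\{y=0\}$, and (6) holds with $g=G_h$.

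The coefficients of (5) and (6) are fixed integer polynomials in $\theta$. These polynomials do not depend on the field, the products, $S$, or the $G_h$. Each has degree at most 2, and the absolute values of its coefficients sum to at most 2. The system has $d^2+N$ equations in the $3N$ unknowns $g,\alpha$.

We may therefore apply the Counting Lemma of Sec. V with $D=8Nd$ and $Z=8N^2$. With probability at least $1-Z^{-D}\ge 1-2^{-N}$, every space $\Lambda(\theta)$ that contains all the $G_h$ satisfies

$$\dim\Lambda(\theta)>N-\frac{14D\log Z}{s}.$$

Since $N\ge2$, we have $\log Z\le 5\log N$. Together with (7), this gives (4). ∎

For real arrays there is a shorter route. If we take the entries of the $G_h$ to be algebraically independent real numbers, comparison of transcendence degrees gives $sN\le D+s\dim\Lambda(\theta)$. The Counting Lemma is needed only to obtain zeros and ones and to cover all fields.

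## III. RANK AGAINST LENGTH: THEOREMS 2a AND 2b

Neither rank nor length increases when the field is enlarged. In proving lower bounds we may therefore assume that the field is algebraically closed.

**THEOREM 2a.** *Let $n\ge2$, $p=n$, $q=n^5$, and $s=n^4$, and choose the $G_h$ at random as in Theorem 1. With probability at least $1-2^{-n^6}$, the array $X_G$ satisfies*

$$\operatorname{length}(X_G)\le n^6+2n^5,\qquad \operatorname{rank}(X_G)\ge 2n^6-6720\,n^5\log n$$

*over every field.*

**COROLLARY 1.** *For every field $F$ and every integer $L\ge2$, the largest rank $\rho_F(L)$ of an array of length at most $L$ satisfies*

$$2L-O(L^{5/6}\log L)\le\rho_F(L)\le 2L-\sqrt L .$$

**COROLLARY 2.** *Over every field, the ratios $\operatorname{rank}(X)/\operatorname{length}(X)$ of nonzero arrays are dense in the interval $[1,2]$.*

The upper bound in Corollary 1 is a quantitative form of the strict inequality of Ja'Ja' [8]. We include it for comparison and do not claim it as new.

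In Theorem 2a the number of forms is close to the length. The next theorem makes all three sides of the array negligible compared with the length, which allows us to pass to algebras.

**THEOREM 2b.** *For every $n\ge2$ there is an integer array $X'$, with all three sides of size $O(n^{11/2})$, such that over every field*

$$\operatorname{length}(X')\le n^6+2n^5,\qquad \operatorname{rank}(X')\ge 2n^6-O(n^{11/2}\log n).$$

**COROLLARY 3.** *For every field and every $\varepsilon>0$, there is a finite-dimensional associative algebra with identity whose multiplication has rank greater than $2-\varepsilon$ times its length.*

*Proof of Theorem 2a.* The bound on length is (3). For the rank, use Theorem 1 with $q_1=n^3$, $q_2=n^2$, and $d=2n^3$. Here $N=n^6$, and the error term in (4) equals $6720\,n^5\log n$.

Take a decomposition with $R=\operatorname{rank}(X_G)\le 2N$ triads,

$$\sum_{i,j} f_{ij}w_{ij}=\sum_{r=1}^R a_r(u,x)\,b_r(y,z)\,c_r(w).$$

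The products $b_rc_r$ have every $P_h$ in their span. So it suffices to find a subspace $S\subseteq\{y=0\}$ of dimension at most $2n^3$ with $\dim\beta(S,S)\ge N$.

Set $u=0$ and $y=0$, and write $\xi_r(x)=a_r(0,x)$ and $\eta_r(z)=b_r(0,z)$. Then

$$\sum_{i,j}x_iz_jw_{ij}=\sum_r\xi_r(x)\eta_r(z)c_r(w).$$

This factors the identity matrix of order $N$ as an $N$-by-$R$ matrix with columns $\xi_r\otimes\eta_r$ times an $R$-by-$N$ matrix with rows $c_r$. By the Cauchy–Binet formula there is a set $E$ of $N$ indices for which both $\{\xi_r\otimes\eta_r\}_{r\in E}$ and $\{c_r\}_{r\in E}$ are bases.

The square matrix with columns $\xi_r\otimes\eta_r$, $r\in E$, has $p$ horizontal blocks of $q$ rows each. In every block, column $r$ is a multiple of $\eta_r$. Some term of the Laplace expansion along these blocks is nonzero. Hence $E$ splits into $p$ sets of size $q$, on each of which the $\eta_r$ are independent. Cutting these sets further, we obtain a partition

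$$E=E_1\cup\dots\cup E_{n^3}$$

into sets of size $n^3$, on each of which the $\eta_r$ are independent.

Choose $e_1,\dots,e_{n^3}$ in the $z$-space so that, for every $\mu$, the square matrix with entries $\eta_r(e_\lambda)$, $r\in E_\mu$, is nonsingular. This is possible because the field is infinite and we need only avoid the zeros of finitely many nonzero polynomials. Next choose $e_1',\dots,e_{n^3}'$ in the $w$-space so that $c_r(e_\mu')$ is 1 for $r\in E_\mu$ and 0 for $r\in E\setminus E_\mu$. Let $S$ be the span of all these vectors. We have

$$\beta_r(e_\lambda,e_\mu')=\eta_r(e_\lambda)\,c_r(e_\mu').$$

On the coordinates $r\in E$, the $N$ vectors $\beta(e_\lambda,e_\mu')$ form a block diagonal matrix with nonsingular blocks. Thus $\dim\beta(S,S)\ge N$. ∎

*Proof of Corollary 1.* For the lower bound we may assume that $L$ is large. Take the largest $n$ with $n^6+2n^5\le L$. Then $L-n^6=O(n^5)$, and Theorem 2a applies.

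For the upper bound, suppose the vector of forms of $X$ equals

$$\sum_{r=1}^L(a_r+b_r)(a_r'+b_r')\,c_r.$$

Here $a_r,a_r'$ are linear in the first group of variables, $b_r,b_r'$ are linear in the second, and the $c_r$ are constant vectors. Separating degrees gives

$$X=\sum_r(a_r\otimes b_r'+a_r'\otimes b_r)\otimes c_r,\qquad \sum_r a_ra_r'\,c_r=0.$$

Polarizing the second identity, we get

$$\sum_r\bigl(a_r'(e)\,a_r+a_r(e)\,a_r'\bigr)\otimes c_r=0\quad\text{for every vector }e.$$

These are linear relations among the $2L$ dyads $a_r\otimes c_r$ and $a_r'\otimes c_r$. They form a space whose dimension is that of the span of the $a_r$ and $a_r'$, which is at least $\dim_1(X)$. Expressing all the dyads through a basis chosen among them gives $\operatorname{rank}(X)\le 2L-\dim_1(X)$.

The same holds with $\dim_2$. Since $\operatorname{rank}(X)\le\dim_1(X)\dim_2(X)$, we obtain

$$\operatorname{rank}(X)\le 2L-\sqrt{\operatorname{rank}(X)}.$$

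This proves the bound when $\operatorname{rank}(X)\ge L$. Otherwise the bound is trivial. ∎

*Proof of Corollary 2.* Fix $\lambda\in[0,1]$, take $X_G$ from Theorem 2a, and put $p'=\lfloor\lambda p\rfloor$. Replace the last $p-p'$ rows of every $G_h$ by zeros. This removes at most $(p-p')q$ triads, so the new rank is at least $N+p'q-o(N)$. It is also at most $N+p'q$. The new length is at most $N+o(N)$ by (3), and at least $N$ because the forms remain independent. The ratio therefore tends to $1+\lambda$. ∎

*Proof of Theorem 2b.* Fix an array $X_G$ satisfying Theorem 2a. Its sides are $I=n^4+n$, $J=2n^5$, and $N=n^6$. Put $K=\lceil n^{11/2}\rceil$, and choose $p$-by-$q$ matrices $H_1,\dots,H_K$ of zeros and ones uniformly at random. Let $X'$ describe the forms $\sum_{i,j}(H_k)_{ij}f_{ij}$. Neither its length nor its rank exceeds that of $X_G$.

Take a minimal decomposition of $X'$ over some field, and adjoin zero triads until there are $2N$. Let $\theta$ list the coefficients of the first two factors $a_r,b_r$ of the triads. It has $2N(I+J)\le 8n^{11}$ entries. Put

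$$\Lambda(\theta)=\Bigl\{g:\ \sum_{i,j}g_{ij}f_{ij}\in\operatorname{span}_r\,(a_rb_r)\Bigr\}.$$

This space contains every $H_k$. It is described by $IJ$ linear equations in $3N$ unknowns, whose coefficients are 0, 1, or monomials of degree 2 in $\theta$.

The Counting Lemma applies with $D=Z=8n^{11}$ and $K$ random rows. For a suitable choice of the $H_k$, it shows that over every field the codimension $\tau$ of $\Lambda(\theta)$ is $O(n^{11/2}\log n)$.

Some $\tau$ coordinate vectors span a complement to $\Lambda(\theta)$. Adjoining the two dyads of each corresponding form $f_{ij}$, we obtain a set of dyads whose span contains all the $f_{ij}$. Hence

$$\operatorname{rank}(X_G)\le\operatorname{rank}(X')+2\tau,$$

and Theorem 2a finishes the proof. ∎

*Proof of Corollary 3.* Regard $X'$ as a bilinear map $F^I\times F^J\to F^K$. On $F\oplus F^I\oplus F^J\oplus F^K$ define

$$(\lambda,a,b,c)(\lambda',a',b',c')=\bigl(\lambda\lambda',\ \lambda a'+\lambda'a,\ \lambda b'+\lambda'b,\ \lambda c'+\lambda'c+X'(a,b')\bigr).$$

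The element $(1,0,0,0)$ is an identity. Any product of three elements with first coordinate 0 vanishes, however it is bracketed, so the multiplication is associative. Its rank is at least $\operatorname{rank}(X')$, by restriction. Its length is at most

$$\operatorname{length}(X')+2(I+J+K)+1\le n^6+O(n^{11/2}).$$

Now let $n$ be large. ∎

## IV. LENGTH UNDER TRANSPOSITION: THEOREM 3

Rank is invariant under transposition. By (1), therefore, transposition can at most double the length.

**THEOREM 3.** *Let $n\ge2$, $p=n$, $q=n^7$, and $s=n^6$, and choose the $G_h$ at random as in Theorem 1. With probability at least $1-2^{-n^8}$,*

$$\operatorname{length}(X_G)\le n^8+2n^7,\qquad \operatorname{length}(X_G^*)\ge 2n^8-O(n^7\log n)$$

*over every field.*

Since the lower bound holds over the algebraic closure, it also holds for programs with divisions [15].

The factors of a product may now mix $z$ with $w$, so the Cauchy–Binet argument is no longer available. We replace it by two lemmas. The first is the substitution argument for a matrix times a vector (see [18] and [4, Chap. 6]), in a form that survives restriction to a subspace.

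**SUBSTITUTION LEMMA.** *Let $\Omega_1$ be a subspace of codimension $c$ in the $(z,w)$-space. Suppose that on $\Omega_1\times\Omega_1$ the polar forms of $Q_1,\dots,Q_p$ lie in the span of the polar forms of $m$ products of linear forms. Then*

$$m\ge N-(p+1)c.$$

*Proof.* For a subspace $\Omega'$, put $W'=\Omega'\cap\{z=0\}$. Begin with $\Omega'=\Omega_1$. Then $\dim W'\ge N-c$, and the projection $Y$ of $\Omega'$ to the $z$-space has codimension at most $c$.

Suppose one of the products is nonzero on $\Omega'$ and has a factor $\ell$ that is nonzero on $W'$. Replace $\Omega'$ by $\Omega'\cap\ker\ell$. This annihilates the product, lowers $\dim W'$ by one, and leaves $Y$ unchanged. We can take at most $m$ such steps, so at the end $\dim W'\ge N-c-m$.

At the end, every product either vanishes on $\Omega'$ or has both factors zero on $W'$. Thus all the polar forms vanish on $\Omega'\times W'$. Applied to the $Q_i$, this says that $\sum_jz_jw_{ij}=0$ for all $i$, all $z\in Y$, and all $w\in W'$. Each row of $w$ therefore lies in the annihilator of $Y$, and $\dim W'\le pc$. ∎

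The second lemma says that a subspace of small dimension can produce nearly as many independent values of a bilinear map as some subspace of small codimension. Its tangent-space step is familiar from comparisons of slice rank with geometric rank [1, 5].

**COMPRESSION LEMMA.** *Let $F$ be algebraically closed, let $\Omega$ be a finite-dimensional vector space, and let $\beta:\Omega\times\Omega\to F^R$ be bilinear. For every positive integer $t$ there are subspaces $S$ and $\Omega_1$ of $\Omega$ with*

$$\dim S\le 2R/t,\qquad \operatorname{codim}\Omega_1\le t^2+t,\qquad \dim\beta(S,S)\ge\dim\beta(\Omega_1,\Omega_1)-t^2 .$$

*Proof.* Consider the subspaces $S$ that satisfy $\dim\beta(S,S)\ge (t/2)\dim S$; the zero subspace is one. Choose one for which $\dim\beta(S,S)$ is largest. Then $\dim S\le 2R/t$.

Let $\bar\beta$ denote $\beta$ modulo $\beta(S,S)$. There are no subspaces $T,T'$ of dimension at most $t$ with $\dim\bar\beta(T,T')=t^2$, since $S+T+T'$ would then be a better choice than $S$.

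Let $\mathcal V$ be the closed cone of vectors $b$ for which the linear map $\bar\beta(\cdot,b)$ has rank less than $t^2$. We claim that $\mathcal V$ has codimension less than $t$.

Suppose not. Then some $t$-dimensional subspace $T'$ meets $\mathcal V$ only in 0. Let $W$ be any subspace of the target with $\dim W\le t^2-t$. For each nonzero $b\in T'$, the vectors $a$ with $\bar\beta(a,b)\in W$ form a subspace of codimension at least $t$. The directions $b$ form a projective space of dimension $t-1$, so these subspaces do not cover $\Omega$. Hence some $a$ satisfies

$$\dim\bigl(W+\bar\beta(a,T')\bigr)=\dim W+t.$$

Starting from $W=0$ and doing this $t$ times, we get a subspace $T$ of dimension at most $t$ with $\dim\bar\beta(T,T')=t^2$. This contradiction proves the claim.

Take an irreducible component of $\mathcal V$ of codimension less than $t$. On it choose a point $b_0$ where $\bar\beta(\cdot,b_0)$ has the largest rank, say $\rho<t^2$. Let $A_0$ and $W_0$ be the kernel and image of this map, and let $T_0$ be the Zariski tangent space of the component at $b_0$. Then

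$$\operatorname{codim}A_0=\dim W_0=\rho,\qquad \operatorname{codim}T_0<t.$$

All minors of order $\rho+1$ of $\bar\beta(\cdot,b)$ vanish on the component, so their derivatives at $b_0$ vanish along $T_0$. Use bases in which $\bar\beta(\cdot,b_0)$ is an identity block of order $\rho$ bordered by zeros. The derivatives in the direction $b$ then include all entries of the complementary block of $\bar\beta(\cdot,b)$. Therefore $\bar\beta(A_0,T_0)\subseteq W_0$, and $\Omega_1=A_0\cap T_0$ has the required properties. ∎

*Proof of Theorem 3.* The first inequality is (3). For the second, use Theorem 1 with $q_1=n^4$, $q_2=n^3$, and $d=4n^5$. Here $N=n^8$, and the error term in (4) is $O(n^7\log n)$.

Work over an algebraically closed field. Take $R=\operatorname{length}(X_G^*)\le 2N$ products whose span contains all the $P_h$ and $Q_i$. Apply the Compression Lemma, with $t=n^3$, to their polar map $\beta$ on $\Omega=\{y=0\}$. We get a subspace $S$ of dimension at most $4n^5=d$, together with a subspace $\Omega_1$.

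On $\Omega_1\times\Omega_1$, some $\dim\beta(\Omega_1,\Omega_1)$ of the forms $\beta_r$ span all the others. Their span contains the polar forms of the $Q_i$. The two lemmas therefore give

$$\dim\beta(S,S)\ \ge\ N-(p+1)(t^2+t)-t^2\ \ge\ N-5n^7 .$$

Substituting in (4), we find $R\ge 2N-O(n^7\log n)$. ∎

## V. THE COUNTING LEMMA

This section is independent of the preceding ones. Its lemma says that a subspace described by few parameters is unlikely to contain many random vectors, unless its codimension is small. The proof counts zero patterns of polynomials, following Rónyai, Babai, and Ganapathy [12]. The device which handles all fields at once is due to Nelson [11].

By the *norm* of an integer polynomial we mean the sum of the absolute values of its coefficients. The norm of a product is at most the product of the norms.

**COUNTING LEMMA.** *Let $D$, $Z$, $s$ be positive integers with $D\le Z$, $s\le Z$, and $Z\ge2$. Let $(M\ \ M')$ be a partitioned matrix with at most $Z$ rows and at most $D$ columns, of which $N$ belong to $M$. Suppose its entries are integer polynomials in $\theta_1,\dots,\theta_D$, of degree at most 2 and norm at most $Z$. For a field $F$ and $\theta\in F^D$, put*

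$$\Lambda(\theta)=\{g\in F^N:\ M(\theta)g\text{ lies in the column space of }M'(\theta)\}.$$

*Let $G$ be a uniformly random $s$-by-$N$ matrix of zeros and ones. With probability at least $1-Z^{-D}$, every space $\Lambda(\theta)$, over any field, that contains all the rows of $G$ satisfies*

$$\dim\Lambda(\theta)>N-\frac{14D\log Z}{s}.$$

*Proof.* Put $\tau=\lceil 14D(\log Z)/s\rceil$. Call $G$ *bad* if its rows lie in some $\Lambda(\theta)$ of codimension at least $\tau$. We must bound the probability that $G$ is bad, and we may assume $\tau\le N$.

Suppose $G$ is bad, with witness $\theta$. The codimension of $\Lambda(\theta)$ is the rank of $M(\theta)$ modulo the column space of $M'(\theta)$. Choose columns of $M'(\theta)$ that form a basis of that space. Then choose a set $E$ of $\tau$ columns of $M(\theta)$ that are independent modulo it. Finally choose rows so that the selected columns give a square submatrix $\Delta$ which is nonsingular at $\theta$. There are at most $2^DZ^D\le Z^{2D}$ possible selections of rows and columns.

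Let $g$ be a row of $G$, and let $e\in E$. By Cramer's rule,

$$g_e\det\Delta(\theta)=\delta(\theta),$$

where $\delta$ is the determinant obtained from $\Delta$ by replacing column $e$ with the selected rows of $-\sum_{e'\notin E}g_{e'}M_{e'}$. Thus $\delta$ is an integer polynomial that depends only on the selection, on $e$, and on the entries of $g$ outside $E$. Moreover, $g_e=1$ exactly when $\delta(\theta)\ne0$.

Fix a selection, and fix all entries of $G$ outside the columns $E$. We then have a fixed list of $s\tau\le Z^2$ polynomials $\delta$. Each has degree at most $2Z$ and norm at most $D!\,Z^{D+1}\le Z^{3Z}$.

Call a set $T$ of positions in this list *realizable* if there are a field and a point $\theta$ at which exactly the polynomials in those positions are nonzero. Let $r$ be the number of realizable sets; trivially $r\le 2^{Z^2}$. Of the $2^{s\tau}$ ways to fill the columns $E$, at most $r$ make $G$ bad with this selection.

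To bound $r$, let $\delta_T$ be the product of the polynomials in the positions $T$. We claim that distinct families of realizable sets have distinct sums $\sum_T\delta_T$. Otherwise there is a relation

$$\sum_T\pm\,\delta_T=0$$

over a nonempty family. Choose $T_0$ minimal under inclusion in this family, and evaluate at a point that realizes $T_0$. Then $\delta_{T_0}$ is nonzero. Every other $T$ in the family contains a position outside $T_0$, so its $\delta_T$ vanishes. This contradiction proves the claim.

There are thus $2^r$ distinct sums. Each has degree at most $2Z^3$, so all are supported on a fixed set of at most $(2Z^3+1)^D\le Z^{5D}$ monomials. Their coefficients have absolute value at most $rZ^{3Z^3}$. Counting integer polynomials with these properties and taking logarithms, we get

$$r\le Z^{5D}\log\bigl(2rZ^{3Z^3}+1\bigr)\le Z^{5D}\,(2+Z^2+3Z^4)\le Z^{5D+6}.$$

Summing over the selections, the probability that $G$ is bad is at most

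$$Z^{2D}\,Z^{5D+6}\,2^{-s\tau}\le Z^{13D}\,Z^{-14D}=Z^{-D}.\qquad ∎$$
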